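\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,xspace,array}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{informal}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\T}{\textup{T}\xspace}
\newcommand{\F}{\textup{F}\xspace}
\newcommand{\Fib}{\mathrm{Fib}}
\newcommand{\ol}{\overline}
\renewcommand{\arraystretch}{1.25}

\title{The Golden Ratio Bound for CNF Games\\ Against Blind or One-Sided Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the unordered CNF game, two players alternately pick a variable and assign it a bit. Player \T wants the CNF to be true and player \F wants it to be false. Rahman and Watson conjectured that when \T plays last, the smallest $k$-uniform CNF on which \F wins has $\Theta(r^k)$ clauses, where $r\approx1.618$ is the golden ratio. They proved the bounds $\Omega(1.5^k)$ and $O(r^k)$.

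We prove the conjectured bound, for arbitrary CNFs, under either of two restrictions on \F's strategy. In a \emph{blind} strategy, his choice of variables does not depend on the bits played, while his choice of bits is unrestricted. In a \emph{one-sided} strategy, the bit he would give each variable is fixed in advance, while his choice of variables is unrestricted. For one-sided strategies the answer is $\Theta(r^k)$ whoever plays last. For unrestricted strategies, we find the exact minimum number of falsifying assignments with which \F can win, and deduce the conjectured lower bound for games with at most $1.47k$ variables. The full conjecture remains open.
\end{abstract}

\section{Introduction}

The Erd\H{o}s--Selfridge Theorem \cite{ES} says that Maker, moving second, needs $2^k$ winning sets of size $k$ in order to beat Breaker. Rahman and Watson \cite{RW} viewed this as a statement about monotone CNFs and asked what happens when negative literals are allowed. In their game, a move consists of choosing an unassigned variable and a bit for it. Player \T (she) wins if the CNF ends up true, and player \F (he) wins otherwise. Earlier work on this game concerns the complexity of deciding the winner \cite{Sch,AO,RW1}.

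With negative literals, the answer depends on who has the last move. If \F has it, he needs $\Theta(\sqrt2^{\,k})$ clauses of width $k$. If \T has it, Rahman and Watson showed that he needs at least $1.5^k$ clauses and that the Fibonacci number $\Fib_{k+2}$ suffices. They conjectured that the answer is $\Theta(r^k)$, where $r=(1+\sqrt5)/2$.

Each of \F's moves involves two decisions: which variable to play, and which bit to give it. We show that the golden ratio is the right answer if either decision is restricted, even when the other is completely free. Call a strategy \emph{blind} if its choice of variables depends only on which variables have been played and in what order. Call it \emph{one-sided} if every variable has a prescribed bit that \F uses whenever he plays that variable. Throughout, \T moves first.

\begin{informal}[informal]
If \T plays last, then the least number of clauses in a $k$-uniform CNF on which \F has a blind winning strategy is $\Theta(r^k)$.
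\end{informal}

\begin{informal}[informal]
Whoever plays last, the least number of clauses in a $k$-uniform CNF on which \F has a one-sided winning strategy is $\Theta(r^k)$.
\end{informal}

Both classes arise naturally. Answering each move on a fixed partner variable is blind, however the bits are chosen, and all the upper bounds in \cite{RW} use strategies of this kind. Every Maker strategy, however adaptive, is one-sided. The table compares our bounds, which are boxed, with those of \cite{ES,RW}.

\begin{center}
\begin{tabular}{l|c|c}
&\F plays last&\T plays last\\\hline
monotone CNFs&$2^k$&$2^k$\\
all CNFs, one-sided \F&$\boxed{\Theta(r^k)}$&$\boxed{\Theta(r^k)}$\\[3pt]
all CNFs, blind \F&$\Theta(\sqrt2^{\,k})$&$\boxed{\Theta(r^k)}$\\[3pt]
all CNFs, unrestricted \F&$\Theta(\sqrt2^{\,k})$&$\Omega(1.5^k)$ and $O(r^k)$
\end{tabular}
\end{center}

The Fibonacci construction comes from rewriting one particular Maker--Breaker game with negative literals. Theorem~\ref{thm:one} implies that no other Maker--Breaker game, and no other way of rewriting, does better by more than a constant factor. It also gives a sharp two-sided companion to the Erd\H{o}s--Selfridge Theorem. Whenever Maker wins moving second, there is a distribution on his winning outcomes under which any $j$ given elements go to any prescribed owners with probability at most $r^{-j}$ (Corollary~\ref{cor:spread}).

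We do not settle the conjecture for unrestricted strategies. For those, we solve the version of the problem that counts falsifying assignments instead of clauses.

\begin{informal}[informal]
The least number of falsifying assignments in an $n$-variable game that \F wins is exactly $2^{n/2}$ if \F plays last, and exactly $2\cdot3^{(n-1)/2}$ if \T plays last.
\end{informal}

Our proofs build on the potential method of \cite{ES} and on the device from \cite{RW} of setting aside a pair of variables until \F is forced to touch it. (Johnson \cite{Joh} developed a general theory of scoring games in which the last mover is fixed, and Nenadov \cite{Nen} related game thresholds to probabilistic ones for monotone functions.) The new ingredient is a pair of linear relations among \T's options on two variables, which hold when the base of the potential is $r$. One handles an opponent who flips his bit when \T flips hers, and the other handles an opponent who does not.

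\section{Results}

An instance $(\varphi,X)$ consists of a CNF $\varphi$ and a finite set $X$ that includes all its variables. Starting with \T, the players alternately assign bits to unassigned variables of $X$ until none remain. Thus \T plays last exactly when $|X|$ is odd. The literals of a clause $C$ involve distinct variables, and $|C|$ is their number. A CNF is \emph{$k$-uniform} if $|C|=k$ for all its clauses. All strategies are deterministic.

\begin{definition}
We split a strategy for \F into a \emph{picker}, which chooses the variable, and a \emph{setter}, which then chooses its bit. The setter sees the entire history. The picker sees the sequence of variables played so far, but not their bits. Before choosing a variable, the picker may \emph{peek}, which reveals all bits played so far, and it remembers what it has seen. The strategy is a \emph{$d$-peek} strategy if it peeks at most $d$ times in every play. It is \emph{blind} if it never peeks.
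\end{definition}

\begin{definition}
A strategy for \F is \emph{one-sided} if there is an assignment $\alpha\in\{0,1\}^X$ such that whenever \F plays a variable $x$, he gives it the bit $\alpha(x)$.
\end{definition}

No restriction is ever placed on \T. For $b\in\{\T,\F\}$, let $M^{\mathrm{blind}}_{k,\T\cdots b}$ be the least number of clauses in a $k$-uniform instance where $b$ plays last and \F has a blind winning strategy. Define $M^{\mathrm{one}}_{k,\T\cdots b}$ in the same way for one-sided strategies.

\begin{theorem}[formal]\label{thm:blind}
If $|X|$ is odd and \F has a $d$-peek winning strategy in $(\varphi,X)$, then $\sum_{C\in\varphi}r^{-|C|}\ge r^{-d}$. For all $k\ge0$,
\[r^k\le M^{\mathrm{blind}}_{k,\T\cdots\T}\le\Fib_{k+2}.\]
\end{theorem}

In particular, to win with $O((r-\varepsilon)^k)$ clauses of width $k$ when \T plays last, \F would have to peek $\Omega(k)$ times.

\begin{theorem}[formal]\label{thm:one}
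If \F has a one-sided winning strategy in $(\varphi,X)$, then $\sum_{C\in\varphi}r^{-|C|}\ge1$. For all $k\ge0$ and $b\in\{\T,\F\}$,
\[r^k\le M^{\mathrm{one}}_{k,\T\cdots b}\le\Fib_{k+2}.\]
\end{theorem}

Let $\mu\colon\{0,1\}^X\to\{0,1\}$ be monotone. We say that \emph{Maker wins $\mu$ moving second} if \F can force $\mu=0$ in the game where \T moves first and assigns only $1$s, and \F assigns only $0$s.

\begin{corollary}\label{cor:spread}
Suppose Maker wins the monotone function $\mu$ moving second.
\begin{enumerate}
\item[(i)] Every CNF $\varphi$ that implies $\mu$, with or without negative literals, has $\sum_{C\in\varphi}r^{-|C|}\ge1$.
\item[(ii)] There is a distribution on $\mu^{-1}(0)$ under which, for every $j$, every assignment to $j$ of the variables has probability at most $r^{-j}$.
\end{enumerate}
In neither statement can $r$ be replaced by a larger number.
\end{corollary}

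Let $N_n$ be the least number of assignments to $X$ that falsify $\varphi$, over all instances $(\varphi,X)$ with $|X|=n$ in which \F has a winning strategy of any kind.

\begin{theorem}[formal]\label{thm:count}
$N_n=2^{n/2}$ for even $n$, and $N_n=2\cdot3^{(n-1)/2}$ for odd $n$.
\end{theorem}

\begin{corollary}
If $|X|$ is odd, $|X|\le1.47k$, and \F wins the $k$-uniform instance $(\varphi,X)$, then $\varphi$ has at least $r^k$ clauses.
\end{corollary}

\begin{proof}
Let $n=|X|$. Each clause is falsified by $2^{n-k}$ assignments, so the number of clauses is at least $2^{k-n}N_n\ge2^k(\sqrt3/2)^n$. This is at least $r^k$ because $2(\sqrt3/2)^{1.47}>1.6188>r$.
\end{proof}

\section{Upper bounds}

The constructions in this section are from \cite{RW}. We only check that they can be won with the restricted strategies.

Given disjoint pairs of variables in $X$, define the \emph{pairing picker} as follows. If \T has just played a variable whose partner is unassigned, it picks the partner. Otherwise it picks the first unassigned variable in a fixed order. This picker is blind, and it gives \F at least one variable from every pair.

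\begin{lemma}
$M^{\mathrm{blind}}_{k,\T\cdots b}\le\Fib_{k+2}$ and $M^{\mathrm{one}}_{k,\T\cdots b}\le\Fib_{k+2}$ for $b\in\{\T,\F\}$.
\end{lemma}

\begin{proof}
Let $\varphi_0$ consist of the empty clause, let $\varphi_1=(x_0)\land(\ol x_0)$, and for $k\ge2$ let
\[\varphi_k=\bigwedge_{C\in\varphi_{k-1}}(C\lor x_{2k-3})\ \land\bigwedge_{C\in\varphi_{k-2}}(C\lor\ol x_{2k-3}\lor x_{2k-2}).\]
This CNF is $k$-uniform and has $\Fib_{k+2}$ clauses. It is false under every assignment with a $0$ in each pair $\{x_{2i-1},x_{2i}\}$, $1\le i<k$. Indeed, by induction the first group contains a false clause if $x_{2k-3}=0$, and the second group does if $x_{2k-3}=1$ and $x_{2k-2}=0$.

So \F wins by using the pairing picker and always assigning $0$, which is both blind and one-sided. Adding an unused variable to $X$ changes who plays last and does not affect the argument.
\end{proof}

\begin{lemma}
$N_n\le2^{n/2}$ for even $n$, and $N_n\le2\cdot3^{(n-1)/2}$ for odd $n$.
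\end{lemma}

\begin{proof}
Split $X$ into $\lfloor n/2\rfloor$ pairs and at most one leftover variable, and let \F use the pairing picker. For even $n$, take a CNF that is false exactly when each pair has equal bits. Here \F always answers within the pair that \T has just opened, so he wins by copying her bit. For odd $n$, take a CNF that is false exactly when each pair contains a $0$. Here \F wins by always assigning $0$.
\end{proof}

\section{Lower bounds}

\subsection{Notation}

We allow each clause $C$ to carry a real weight $w(C)\ge0$, which it keeps when it loses literals. Clauses that become identical are not merged. Theorems~\ref{thm:blind} and~\ref{thm:one} need only the case where all weights are $1$. The \emph{potential} of a weighted CNF $\psi$ is
\[p(\psi)=\sum_{C\in\psi}w(C)\,r^{-|C|}.\]
When $\psi$ is understood, $p(\ell)$ is the potential of its clauses that contain the literal $\ell$. We write $t=r-1$, so that
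\[rt=1,\qquad t+t^2=1,\qquad r^2-1=r.\]

The CNF $\psi[\ell=1]$ is obtained by deleting the clauses that contain $\ell$ and erasing $\ol\ell$ from the others. Define the \emph{score} of $\ell$ as $s(\ell)=r\,p(\ell)-p(\ol\ell)$. Then
\begin{equation}\label{eq:single}
p(\psi[\ell=1])-p(\psi)=-t\,s(\ell)\qquad\text{and}\qquad s(\ell)+s(\ol\ell)\ge0.
\end{equation}
So every variable has a value that does not increase the potential. Also, no single assignment multiplies the potential by more than $r$. Maximizing the score is the greedy rule mentioned, for base $\sqrt2$, in a footnote of \cite{RW}.

Let $\ell_i,\ell_j$ be literals on distinct variables $x_i,x_j$. As in \cite{RW}, we name the potentials of eight groups of clauses according to which of these literals they contain.
\begin{center}
\begin{tabular}{r|ccc}
&$\ell_j$&$\ol\ell_j$&neither\\\hline
$\ell_i$&$\mathsf a$&$\mathsf b$&$\mathsf c$\\
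$\ol\ell_i$&$\mathsf d$&$\mathsf e$&$\mathsf f$\\
neither&$\mathsf g$&$\mathsf h$&
\end{tabular}
\end{center}
For $\beta,\gamma\in\{0,1\}$, let
\[\Delta_{\beta\gamma}=p(\psi[\ell_i=\beta,\ \ell_j=\gamma])-p(\psi).\]
Let $\psi[\ell_i\oplus\ell_j]$ be obtained by deleting the clauses in groups $\mathsf a$ and $\mathsf e$ and erasing all literals on $x_i$ and $x_j$ from the other clauses. This is the zugzwang operation of \cite{RW}. The clauses it deletes are true under every assignment with $\ell_i\ne\ell_j$. Let
\[\Delta_\oplus=p(\psi[\ell_i\oplus\ell_j])-p(\psi).\]

\subsection{Two relations at the golden ratio}

\begin{lemma}\label{lem:key}
For every weighted CNF and all literals $\ell_i,\ell_j$ on distinct variables,
\begin{align}
\Delta_{11}+\Delta_{00}+t\,\Delta_\oplus&\le0,\label{eq:flip}\\
2\Delta_{11}+t\,\Delta_{01}&\le s(\ol\ell_j)-s(\ell_i).\label{eq:stay}
\end{align}
\end{lemma}

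\begin{proof}
Every quantity involved is a linear combination of $\mathsf a,\ldots,\mathsf h$. In a change of potential, a group has coefficient $-1$ if its clauses are deleted, $r-1=t$ if they lose one literal, and $r^2-1=r$ if they lose two. This gives the first four rows of the table, and the next two follow from them.
\[
\begin{array}{c|cccccccc}
&\mathsf a&\mathsf b&\mathsf c&\mathsf d&\mathsf e&\mathsf f&\mathsf g&\mathsf h\\\hline
\Delta_{11}&-1&-1&-1&-1&r&t&-1&t\\
\Delta_{01}&-1&r&t&-1&-1&-1&-1&t\\
\Delta_{00}&r&-1&t&-1&-1&-1&t&-1\\
\Delta_\oplus&-1&r&t&r&-1&t&t&t\\\hline
\Delta_{11}+\Delta_{00}+t\Delta_\oplus&0&-1&0&-1&0&0&0&0\\
2\Delta_{11}+t\Delta_{01}&-r-1&-1&-r&-r-1&r+1&t&-r-1&r\\\hline
s(\ol\ell_j)-s(\ell_i)&-r-1&0&-r&0&r+1&1&-1&r
\end{array}
\]
The last row is the expansion of
\[r(\mathsf b+\mathsf e+\mathsf h)-(\mathsf a+\mathsf d+\mathsf g)-r(\mathsf a+\mathsf b+\mathsf c)+(\mathsf d+\mathsf e+\mathsf f).\]
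The fifth row has no positive entry, and the sixth row is entrywise at most the seventh. Since $\mathsf a,\ldots,\mathsf h\ge0$, both inequalities follow.
\end{proof}

\subsection{\F is blind}

The lower bounds in Theorem~\ref{thm:blind} follow from the next lemma, because a winning strategy falsifies at least one clause in every play.

\begin{lemma}\label{lem:blind}
Let $\varphi$ be a weighted CNF on $X$, where $|X|$ is odd. Against any given $d$-peek strategy, \T can play so that the falsified clauses have total weight at most $r^d\,p(\varphi)$.
\end{lemma}

\begin{proof}
For intuition, suppose \T considers both values of the variable with the best score. Unless \F peeks, he replies on the same variable in both cases. If he also uses the same bit, then \eqref{eq:stay} shows that one of her two moves is good. If he uses opposite bits, then \eqref{eq:flip} shows that either one of the two moves is good or she can afford to set the two variables aside.

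Formally, \T maintains a weighted CNF $\psi$, a set $Y$ of \emph{free} variables, and a collection of disjoint \emph{reserved} pairs, each with a constraint $\ell_i\ne\ell_j$. Initially $\psi=\varphi$, $Y=X$, and nothing is reserved. Every unassigned variable is either free or reserved, and $\psi$ mentions only free variables. When a free variable is played, \T removes it from $Y$ and restricts $\psi$ accordingly. When \F plays a variable in a reserved pair, \T immediately plays the other one so as to satisfy the constraint, and $\psi$ does not change.

Call each other turn of \T a \emph{decision}. At every decision, each reserved pair will be untouched or fully played, and $|Y|$ will be odd. This holds at the start. To make a decision, \T proceeds as follows.
\begin{enumerate}
\item Choose a literal $\ell_i$ of maximum score among all literals on $Y$. If $|Y|=1$, play $\ell_i=1$ and stop.
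\item For each $\beta\in\{0,1\}$, simulate the play that would follow the move $\ell_i=\beta$, up to and including \F's next move on a free variable. In the simulation \F uses the given strategy, and \T answers his moves in reserved pairs. He must eventually play a free variable, since $Y-\{x_i\}$ is nonempty.
\item If the picker peeks during the simulation with $\beta=1$, play $\ell_i=1$ and stop.
\item Otherwise, both simulations end on the same free variable $x_j$, by Claim~\ref{clm:same} below. Let $\ell_j$ be the literal on $x_j$ that \F makes true when $\beta=1$, and let $\gamma$ be the value he gives $\ell_j$ when $\beta=0$.
\begin{enumerate}
\item If $\Delta_{11}\le0$, play $\ell_i=1$ and stop.
\item Otherwise, if $\Delta_{0\gamma}\le0$, play $\ell_i=0$ and stop.
\item Otherwise, reserve $\{x_i,x_j\}$ with the constraint $\ell_i\ne\ell_j$, remove both variables from $Y$, replace $\psi$ by $\psi[\ell_i\oplus\ell_j]$, and return to step~1.
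\end{enumerate}
\end{enumerate}

\begin{claim}\label{clm:same}
In step~4, the two simulations play the same sequence of variables.
\end{claim}

\begin{claim}\label{clm:reserve}
In step~4(c), $\Delta_\oplus\le0$.
\end{claim}

Step~4(c) decreases $|Y|$ by $2$, so every decision terminates. After a move in step 3, 4(a), or 4(b), the real play follows the corresponding simulation until the next decision, and again $|Y|$ decreases by $2$. So $|Y|$ stays odd at decisions. Once \T has played the last free variable, she only answers \F in the remaining reserved pairs.

Now we track $p(\psi)$. A literal of maximum score has nonnegative score, so by \eqref{eq:single}, \T's moves in steps 1 and 3 do not increase the potential. After step~3, \F's next free move multiplies the potential by at most $r$. This happens at most $d$ times, since each time a peek occurs in the real play before the next decision. After step 4(a) or 4(b), the moves of \T and \F together change the potential by $\Delta_{11}\le0$ or $\Delta_{0\gamma}\le0$, respectively. Step~4(c) does not increase it, by Claim~\ref{clm:reserve}. Hence $p(\psi)\le r^d\,p(\varphi)$ at the end.

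At that point all clauses of $\psi$ are empty, so $p(\psi)$ is the total weight of the clauses that were never deleted. Each deleted clause is satisfied, either by a move on a free variable or by the constraint of a reserved pair. This proves the lemma, apart from the two claims.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:same}]
Just after \T plays $x_i$, the picker has the same information in both simulations: the same sequence of variables and the same results of earlier peeks. Suppose this is so at one of \F's turns. The picker does not peek when $\beta=1$, so it does not peek when $\beta=0$ either, and it picks the same variable in both. If that variable is free, both simulations end. If it is reserved, \T plays its partner in both, and the picker again has the same information at its next turn.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:reserve}]
We have $\Delta_{11}>0$ and $\Delta_{0\gamma}>0$. By the choice of $\ell_i$, we have $s(\ol\ell_j)\le s(\ell_i)$, so \eqref{eq:stay} gives $\Delta_{01}<0$. Therefore $\gamma=0$ and $\Delta_{00}>0$. Now \eqref{eq:flip} gives $\Delta_\oplus<0$.
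\end{proof}

\subsection{\F is one-sided}

The lower bounds in Theorem~\ref{thm:one} follow from the next lemma. Here \T needs to know only the assignment $\alpha$, and nothing else about \F's strategy.

\begin{lemma}\label{lem:one}
Let $\varphi$ be a weighted CNF on $X$, and suppose \F may only assign bits according to a fixed $\alpha\in\{0,1\}^X$. Then \T can play so that the falsified clauses have total weight at most $p(\varphi)$.
\end{lemma}

\begin{proof}
By negating variables, we may assume that \F only assigns $0$s. The point is that \T can then make both variables of a reserved pair $0$, so she knows their values in advance.

She again maintains $\psi$ and a set $Y$ of free variables, initially $\varphi$ and $X$, and updates them whenever a free variable is played. When \F opens a reserved pair, she assigns $0$ to its other variable. On each other turn, she proceeds as follows.
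\begin{enumerate}
\item While there are distinct $x_i,x_j\in Y$ with $p(\psi[x_i=0,\ x_j=0])\le p(\psi)$, reserve $\{x_i,x_j\}$, remove both variables from $Y$, and replace $\psi$ by $\psi[x_i=0,\ x_j=0]$.
\item Then make one move, according to the size of $Y$.
\begin{enumerate}
\item If $|Y|\ge2$, play $x_i=1$, where $x_i\in Y$ maximizes the score $s(x_i)$ of the positive literal.
\item If $|Y|=1$, give that variable a value that does not increase $p(\psi)$, using \eqref{eq:single}.
\item If $Y=\emptyset$, assign $0$ to any unassigned variable.
\end{enumerate}
\end{enumerate}
While $Y$ is nonempty, \T never opens a reserved pair, so she can answer every move that \F makes in one. Every reserved variable receives $0$, whoever plays it. Consequently the final value of $p(\psi)$ is the total weight of the falsified clauses.

Steps 1, 2(b), and 2(c) do not increase the potential. After \T plays $x_i=1$ in step~2(a), the next change to $\psi$ is a move $x_j=0$ by \F on a free variable. Apply Lemma~\ref{lem:key} to $\psi$ as it was just before \T's move, with $\ell_i=x_i$ and $\ell_j=\ol x_j$. The two moves together change the potential by $\Delta_{11}$. The quantity $\Delta_{01}$ is the change that setting $x_i=x_j=0$ would cause, which is positive because step~1 has terminated. By \eqref{eq:stay} and the choice of $x_i$,
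\[2\Delta_{11}\le s(x_j)-s(x_i)-t\,\Delta_{01}<0.\]
Thus the final potential is at most $p(\varphi)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spread}]
Let \F follow Maker's strategy while pretending that all of \T's bits are $1$. This strategy is one-sided. The real outcome is coordinatewise at most the pretended one, so it lies in $A=\mu^{-1}(0)$. By Lemma~\ref{lem:one}, for every weighted CNF $\varphi$, some assignment in $A$ falsifies clauses of total weight at most $p(\varphi)$.

For (i), give every clause weight $1$, and note that every assignment in $A$ falsifies at least one clause.

For (ii), consider the zero-sum game in which one player chooses $z\in A$ and the other chooses a clause $C$ on $X$. The first player pays $r^{|C|}$ if $z$ falsifies $C$, and pays nothing otherwise. Given any distribution $\pi$ on clauses, the weights $w(C)=\pi(C)\,r^{|C|}$ give potential $1$, so some $z\in A$ pays at most $1$ in expectation. By the minimax theorem, there is a distribution on $A$ that falsifies each clause $C$ with probability at most $r^{-|C|}$. This is (ii). Distributions of this kind are often called spread or blockwise-dense, and obtaining them by duality is standard; see \cite{Tal,GLMWZ}.

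For sharpness, take $\mu=x\land y$, which Maker wins moving second. It is equivalent to $(x)\land(\ol x\lor y)$, and $A$ is covered by the two events $x=0$ and $(x,y)=(1,0)$. So either statement with $\lambda$ in place of $r$ requires $\lambda^{-1}+\lambda^{-2}\ge1$, that is, $\lambda\le r$.
\end{proof}

\subsection{\F is unrestricted}

We have $N_0=1$ and $N_1=2$, so the lower bounds in Theorem~\ref{thm:count} follow from the next lemma.

\begin{lemma}
$N_n\ge2N_{n-2}$ for all $n\ge2$, and $N_n\ge3N_{n-2}$ for odd $n\ge3$.
\end{lemma}

\begin{proof}
The game depends only on the set $A\subseteq\{0,1\}^X$ of falsifying assignments, and every set arises from some CNF. Suppose \F wins on $A$, where $|X|=n$. Choose a literal $\ell_i$ that is true on as few members of $A$ as possible, and let $\ell_j=1$ be a winning reply to the move $\ell_i=1$. Let $X'=X-\{x_i,x_j\}$, and let $A_{\beta\gamma}$ be the set of assignments to $X'$ that belong to $A$ when extended by $\ell_i=\beta$ and $\ell_j=\gamma$.

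Since \F wins on $A_{11}$, we have $|A_{11}|\ge N_{n-2}$. Comparing $\ell_i$ with $\ol\ell_j$ gives
\[|A_{11}|+|A_{10}|\le|A_{00}|+|A_{10}|.\]
Hence $|A_{00}|\ge N_{n-2}$ too, which proves the first inequality.

Now let $n$ be odd. We show that \F also wins on $A_{01}\cup A_{10}$. If not, \T has a winning strategy in that game on $X'$. She can follow it in the game on $X$, and answer \F's first move in $\{x_i,x_j\}$ by making $\ell_i\ne\ell_j$. She has both the first and the last move on $X'$, so she never has to open this pair herself. The outcome has $\ell_i\ne\ell_j$, and its restriction to $X'$ is outside $A_{01}\cup A_{10}$. It is therefore outside $A$, a contradiction. Thus $|A_{01}|+|A_{10}|\ge N_{n-2}$, and $|A|\ge3N_{n-2}$.
\end{proof}

We close by showing why our clause-counting arguments do not extend to every strategy. Consider
\[\psi=(x_1\lor\ol x_2)\land(x_2\lor\ol x_3)\land(x_3\lor\ol x_1),\]
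which has potential $3/r^2\approx1.146$. Let \F answer $x_i=1$ with $x_{i+1}=0$, and answer $x_i=0$ with $x_{i-1}=1$, where indices are modulo $3$. Both his variable and his bit depend on \T's bit. Whatever \T does, the round leaves two unit clauses, with potential $2/r\approx1.236$. Every operation $\psi[\ell_i\oplus\ell_j]$ leaves at least this much potential as well. So the potential can increase against unrestricted strategies, and a proof of the full conjecture would have to account for such rounds in some other way.

\end{document}
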